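# Trading Reasoning by Cases for Assumptions: Horn Representations of Disjunctive Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Heyninck and Arieli represent a disjunctive logic program by an assumption-based framework whose core logic includes resolution and reasoning by cases. We ask how many assumptions must be added in order to obtain the same stable extensions from a polynomial-size set of Horn rules, when auxiliary sentences that are not assumptions may be used freely. For programs whose stable models are recognized by polynomial-size circuits, we show that $t$ extra assumptions suffice exactly when a parameter that we call the *height*, measured at polynomial size, is at most $2^t$. Up to polynomial changes in size, the height obeys a min-max theorem in the style of Mirsky's, and the height minus one is additive over disjoint unions of programs that have stable models. It follows, without any complexity-theoretic hypothesis, that for every fixed $t\ge1$ there are programs with $n$ atoms for which $t$ extra assumptions give polynomial size while $t-1$ force size $2^{n^{\Omega(1)}}$. In the worst case, $\log n-19\log\log n$ extra assumptions do not suffice for polynomial size, whereas $\lceil\log n\rceil$ suffice if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. The same bounds hold for the number of new negated atoms in a translation into normal logic programs.

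## 1 Introduction

Assumption-based argumentation (ABA) and logic programming are closely related. A normal logic program can be read as an ABA framework in which the negated atoms are the assumptions and Modus Ponens is the only inference rule [5, 6]. Heyninck and Arieli [11] extend this reading to disjunctive programs. They keep one assumption for each atom, and add Resolution and Reasoning by Cases to the core logic. Their examples show that the translation fails when Reasoning by Cases is dropped.

Most of the theory of ABA, and most of its implementations, concern frameworks with Horn rules. One may try to return to such frameworks by rewriting the rules. Two resources are then available: new *sentences*, which are derived, and new *assumptions*, which are guessed. The second resource is the expensive one, since every new assumption doubles the number of candidate extensions. This leads to the question of this paper:

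*"How many extra assumptions does it take to replace Reasoning by Cases by a polynomial-size set of Horn rules?"*

The stable extensions of a framework form an antichain. However, small sets of Horn rules may be unable to tell this antichain from a family that contains a long chain. We show that the answer to the question is the logarithm of the length of such an apparent chain. The results below concern finite propositional programs under the two-valued stable semantics. Logarithms are to base 2.

1. **A characterization.** For programs whose stable models have polynomial-size circuits, $t$ extra assumptions suffice exactly when $2^t$ polynomial-size Horn rule sets suffice to isolate all the stable extensions (Proposition 1). The least number of such rule sets is the *height*.
2. **A min-max theorem.** Up to a polynomial change in size, the height is the length of the longest apparent chain (Proposition 2). Consequently, the height minus one is additive over disjoint unions of programs that have stable models, with the same proviso (Proposition 3).
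3. **An exact threshold.** There are explicit programs $\Pi_{m,r}$ of size $(mr)^{O(1)}$ for which $\lceil\log(r+1)\rceil$ extra assumptions give size $(mr)^{O(1)}$, while fewer force size $2^{m^{1/8}}/(mr)^{O(1)}$ (Proposition 4).
4. **The worst case.** For programs with $n$ atoms, $\log n-19\log\log n$ extra assumptions do not always suffice. The same statement for $\lceil\log n\rceil$ is equivalent to $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ (Proposition 5).

**The structure of the paper.** Section 2 fixes the setting. Section 3 defines the height and relates it to Horn representations. Section 4 proves the min-max theorem and additivity, and Section 5 derives the explicit bounds. Section 6 discusses related work. The appendix proves the monotone lower bound that is used in Section 5.

**Relations with previous work.** Eiter, Fink, Tompits and Woltran [7] show that disjunction can always be eliminated while preserving the stable models. Their argument that polynomial size cannot be achieved assumes that the polynomial hierarchy does not collapse. Arguments of that kind exploit the hardness of checking stable models. The lower bounds in Items 3 and 4 need no hypothesis, and they hold for programs whose stable models can be checked in polynomial time. They also allow any number of new atoms that occur only positively, and they determine how many new atoms must occur under negation. Our techniques draw on the theory of monotone and negation-limited circuits, as detailed in Section 6.

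## 2 Preliminaries

### 2.1 Disjunctive Logic Programs

A *program* $\pi$ is a finite nonempty set of rules
$$q_1,\dots,q_i,\ {\sim}q'_1,\dots,{\sim}q'_j\ \rightarrow\ p_1\vee\dots\vee p_k\qquad(i,j\ge0,\ k\ge1).$$
It is *normal* if $k=1$ in every rule. Its set of atoms is $\mathcal A(\pi)$, and its *size* is the number of occurrences of atoms in it. For $M\subseteq\mathcal A(\pi)$, the *reduct* $\pi^M$ is obtained by deleting the rules that contain some ${\sim}q$ with $q\in M$, and deleting the negated atoms from the remaining rules. The set $M$ is a *stable model* if it is a $\subseteq$-minimal model of $\pi^M$. A Boolean circuit *recognizes* $\pi$ if it accepts exactly the characteristic vectors of the stable models.

When $\pi$ is understood, we write
$$V={\sim}\mathcal A(\pi),\qquad n=|V|,\qquad \overline M=\{{\sim}p\mid p\in\mathcal A(\pi)\setminus M\}.$$
The framework $\mathsf{ABF}(\pi)$ of [11] has the assumptions $V$, where the contrary of ${\sim}p$ is $p$. Its attacks are derived from $\pi$ by Modus Ponens, Resolution and Reasoning by Cases. The main result of [11] is that its set of stable extensions is
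$$\mathsf{Stb}(\pi)=\{\overline M\mid M\text{ is a stable model of }\pi\}.$$
Our proofs use only this description. Since stable models are minimal models, $\mathsf{Stb}(\pi)$ is an antichain. We abbreviate $E\setminus\{a\}$ by $E-a$.

### 2.2 Horn Frameworks

A *Horn rule* has the form $y_1,\dots,y_j\rightarrow y$, where $j\ge0$ and $y_1,\dots,y_j,y$ are unstructured *sentences*. It is a *fact* if $j=0$. Derivability is by Modus Ponens, and the rules may be cyclic. The size of a set of rules is the number of occurrences of sentences in it.

**Definition 1.** A *Horn framework* $F$ consists of a finite set of Horn rules, a finite set of sentences called *assumptions*, and a *contrary* sentence $-a$ for each assumption $a$. Its size is the size of its rules plus the number of its assumptions. A set $E$ of assumptions *attacks* $a$ if $-a$ is derivable from $E$. It is *stable* if it attacks exactly the assumptions outside $E$. The framework is *flat* if no assumption is the head of a rule.

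**Definition 2.** A Horn framework $F$ *represents $\pi$ with $t$ extra assumptions* if its set of assumptions is a disjoint union $V\cup Z$ with $|Z|\le t$, and
$$\{E\cap V\mid E\text{ is stable in }F\}=\mathsf{Stb}(\pi).$$

The rules and contraries of $F$ need not resemble those of $\mathsf{ABF}(\pi)$, and $F$ need not be flat.

**Note 1.** Let $P$ be a normal program whose stable models, restricted to $\mathcal A(\pi)$, are those of $\pi$. Let $B$ be the set of new atoms that occur negated in $P$. Read $P$ as a set of Horn rules, with the assumptions $V\cup{\sim}B$ and with $-{\sim}p=p$. The atoms derivable from a set of assumptions form the least model of the corresponding reduct, so this framework represents $\pi$ with $|B|$ extra assumptions. Conversely, the frameworks constructed in Section 3 are of this form, up to the names of the sentences. Thus our bounds on extra assumptions are also bounds on new negated atoms.

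## 3 Representation of Programs by Horn Frameworks

We first define the height and state the characterization. We then describe the translation behind it and prove its correctness.

### 3.1 The Height of a Program

**Definition 3.** A *test* on a set $V$ of sentences is a finite set of Horn rules together with a *goal* sentence. It *accepts* $X\subseteq V$ if the goal is derivable from $X$, and *rejects* $X$ otherwise. It *isolates* $E$ if it accepts $E$ and rejects $E-a$ for every $a\in E$.

The *height* $\mathrm{ht}_s(\pi)$ is the least number of tests of size at most $s$ such that every member of $\mathsf{Stb}(\pi)$ is isolated by one of them. It is $\infty$ if there are no such tests.

Tests are monotone: a superset of an accepted set is accepted. The height is non-increasing in $s$.

**Example 1.** The program $\{{\sim}p\rightarrow q\vee r\}$ has the stable extensions $\{{\sim}p,{\sim}q\}$ and $\{{\sim}p,{\sim}r\}$. Both are isolated by the test with goal $g$ and rules ${\sim}p,{\sim}q\rightarrow g$ and ${\sim}p,{\sim}r\rightarrow g$. In the same way, listing the stable extensions gives height at most 1 for every program once $s$ is exponentially large. Our concern is with polynomial $s$.

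**Lemma 1.** *Given $q$ tests of size at most $s$ on an $n$-element set, and an integer $\theta$, there is a test of size $O(q(s+n)+q^2+1)$ that accepts $X$ iff at least $\theta$ of the given tests accept $X$.*

*Proof.* The cases $\theta\le0$ and $\theta>q$ are trivial. Otherwise, give each test a private copy of its sentences, and add a rule from each element of $V$ to each of its copies. Let $g_1,\dots,g_q$ be the copied goals. Add the facts $\rightarrow[i,0]$ for $0\le i\le q$. For $1\le i,j\le q$, add the rules $[i-1,j]\rightarrow[i,j]$ and $[i-1,j-1],g_i\rightarrow[i,j]$. The goal is $[q,\theta]$. ∎

**Lemma 2.** *If the stable models of $\pi$ have $\ell$ different cardinalities, then $\mathrm{ht}_s(\pi)\le\ell\le n$ for some $s=O(n^2)$.*

*Proof.* By Lemma 1, the condition $|X|\ge j$ has a test of size $O(n^2)$. It isolates every set of cardinality $j$. An antichain that contains $\emptyset$ has no other member, so $\ell\le n$. ∎

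**Proposition 1.** *Let $\pi$ be a program with $n$ atoms.*

*(a) If a Horn framework of size $s$ represents $\pi$ with $t$ extra assumptions, then $\mathrm{ht}_{O(s)}(\pi)\le2^t$, and $\pi$ is recognized by a circuit of size $2^ts^{O(1)}$.*

*(b) If $\mathrm{ht}_s(\pi)\le2^t$ and $\pi$ is recognized by a circuit of size $b$, then a flat Horn framework of size $(s+b+n+1)^{O(1)}$ represents $\pi$ with $t$ extra assumptions. Its stable extensions correspond one-to-one to those of $\mathsf{ABF}(\pi)$.*

### 3.2 The Translation

We construct the framework of Part (b). If $\mathsf{Stb}(\pi)=\emptyset$, take the single rule $a\rightarrow-a$ for some $a\in V$. If $\mathsf{Stb}(\pi)=\{\emptyset\}$, take all the contraries as facts. In the remaining case there are stable extensions, and all of them are nonempty.

Fix $\ell\le2^t$ tests that isolate all the stable extensions. By Lemma 2 we may assume that $\ell\le n$, at the cost of replacing $s$ by $s+O(n^2)$. We may also assume that none of the tests accepts $\emptyset$, since such a test isolates no nonempty set. Let $h(X)$ be the number of these tests that accept $X$. Then $h$ is monotone, $h(\emptyset)=0$, and
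$$1\le h(E)\le\ell\quad\text{and}\quad h(E-a)<h(E)\qquad\text{whenever }a\in E\in\mathsf{Stb}(\pi).\tag{1}$$

The extra assumptions will guess the value of $h$. Let $|Z|=\lceil\log\ell\rceil$, and choose distinct sets $\alpha_1,\dots,\alpha_\ell\subseteq Z$ with $|\alpha_1|\ge\dots\ge|\alpha_\ell|$. Thus $\alpha_i\subseteq\alpha_j$ implies $i\ge j$. The framework has the assumptions $V\cup Z$, each with a fresh contrary. We write a set of assumptions as $\Delta\cup\alpha$, where $\Delta\subseteq V$ and $\alpha\subseteq Z$. There are three groups of rules.

*Counting.* For $1\le j\le\ell+1$ and $a\in V$, Lemma 1 provides rules that derive a sentence $[h\ge j]$ iff $h(\Delta)\ge j$, and a sentence $[h_a\ge j]$ iff $h(\Delta-a)\ge j$. For the latter, omit the rules that copy $a$.

*Checking.* Push the negations of the given circuit to its inputs. This yields a negation-free circuit of size $O(b+n)$ that outputs 1 iff $\Delta\notin\mathsf{Stb}(\pi)$, given the truth values of "$a\in\Delta$" and "$a\notin\Delta$" for all $a\in V$. For each $j\le\ell$, write a private copy of this circuit as Horn rules. Use $a$ for the input "$a\in\Delta$" and $[h_a\ge j]$ for the input "$a\notin\Delta$". Call the output $\mathit{bad}_j$.

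*Attacking.* For $1\le j\le\ell$, include the following rules, where $\alpha_j$ in a body stands for the list of its elements:

- (T1) $[h\ge j],\ \alpha_j\rightarrow\mathit{act}_j$.
- (T2) $\mathit{act}_j\rightarrow-z$, for $z\in Z\setminus\alpha_j$.
- (T3) $\mathit{act}_j,\ [h_a\ge j]\rightarrow-a$, for $a\in V$.
- (T4) $\mathit{act}_j,\ [h\ge j+1]\rightarrow\mathit{clash}$.
- (T5) $\mathit{act}_j,\ \mathit{bad}_j\rightarrow\mathit{clash}$.
- (T6) $\mathit{clash}\rightarrow-a$, for $a\in V\cup Z$.

The framework is flat, and its size is polynomial in $s+b+n$.

### 3.3 Proof of Correctness

**Lemma 3.** *In the framework above, $\Delta\cup\alpha$ is stable iff $\Delta\in\mathsf{Stb}(\pi)$ and $\alpha=\alpha_{h(\Delta)}$.*

*Proof.* Call $j$ *active* if $\mathit{act}_j$ is derivable, that is, if $h(\Delta)\ge j$ and $\alpha_j\subseteq\alpha$.

Suppose that $\Delta\in\mathsf{Stb}(\pi)$, $j=h(\Delta)$ and $\alpha=\alpha_j$. An active $i$ satisfies $i\le j$ and $\alpha_i\subseteq\alpha_j$, so $j$ is the only active index. By (1), the sentence $[h_a\ge j]$ is derivable iff $a\notin\Delta$. Hence the $j$-th circuit receives the correct inputs, and $\mathit{bad}_j$ is not derivable. Neither is $[h\ge j+1]$, so $\mathit{clash}$ is not derivable. By (T2) and (T3), the attacked assumptions are exactly those outside $\Delta\cup\alpha$.

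Suppose now that $\Delta\cup\alpha$ is stable. If no index were active, nothing would be attacked, and so $\Delta=V$ and $\alpha=Z$. But $h(V)\ge1$ by (1), which would make 1 active. So some $j$ is active. Then $\Delta\neq\emptyset$, because $h(\emptyset)=0$. Since $\Delta\cup\alpha$ attacks none of its members, $\mathit{clash}$ is not derivable.

Now (T2) gives $\alpha=\alpha_j$, and (T4) gives $h(\Delta)=j$. By (T3), $h(\Delta-a)<j$ for $a\in\Delta$, while $h(\Delta-a)=j$ for $a\notin\Delta$. Thus the $j$-th circuit again receives the correct inputs, and (T5) gives $\Delta\in\mathsf{Stb}(\pi)$. ∎

*Proof of Proposition 1.* Part (b) follows from Lemma 3. For Part (a), let $F$ be the given framework. For each $\alpha\subseteq Z$ we define a test $U_\alpha$ that accepts $\Delta\subseteq V$ iff every $a\in V$ belongs to $\Delta$ or is attacked by $\Delta\cup\alpha$.

Take a private copy of the rules of $F$, add the copies of the elements of $\alpha$ as facts, and add a rule from each $a\in V$ to its copy. Derive a fresh sentence $\mathit{ok}_a$ from $a$, and also from the copy of $-a$. Derive the goal from the conjunction of all the $\mathit{ok}_a$. This test has size $O(s)$.

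Let $E\in\mathsf{Stb}(\pi)$, and choose $\alpha$ such that $E\cup\alpha$ is stable in $F$. Then $U_\alpha$ accepts $E$. For $a\in E$, the set $E\cup\alpha$ does not attack $a$, and hence neither does $(E-a)\cup\alpha$. So $U_\alpha$ rejects $E-a$. It follows that $\mathrm{ht}_{O(s)}(\pi)\le2^t$.

Finally, stability in $F$ can be checked in polynomial time. Trying all the sets $\alpha$ gives the required circuit. ∎

**Corollary 1.** *Let $(\pi_i)$ be a sequence of programs that are recognized by polynomial-size circuits. The programs have polynomial-size Horn representations with $t_i$ extra assumptions iff $\mathrm{ht}_{s_i}(\pi_i)\le2^{t_i}$ for some $s_i$ that is polynomial in the size of $\pi_i$.*

**Note 2.** The bound on the height in Part (a) only uses that each member of $\mathsf{Stb}(\pi)$ extends to a stable set of $F$. Hence the unconditional lower bounds below remain valid if $F$ is allowed to have spurious stable extensions. They also remain valid if the stable extensions of non-flat frameworks are required to be deductively closed.

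## 4 Chains of Stable Extensions

Mirsky's theorem [19] says that the least number of antichains covering a finite partial order is the length of its longest chain. The sets isolated by one test form an antichain, so the height is a size-bounded version of the first quantity. We now define the matching version of the second.

**Definition 4.** An *$(s,\varepsilon)$-chain of length $\ell$* for $\pi$ consists of random members $E_1,\dots,E_\ell$ of $\mathsf{Stb}(\pi)$ and random assumptions $a_j\in E_j$ for $2\le j\le\ell$, such that for every test $T$ of size at most $s$ and every $j<\ell$,
$$\Pr[T\text{ accepts }E_j]\ \le\ \Pr[T\text{ accepts }E_{j+1}-a_{j+1}]+\varepsilon.$$

The inequality would hold for all tests if we had $E_j\subseteq E_{j+1}-a_{j+1}$. This is impossible in an antichain, but small tests may fail to notice.

**Proposition 2.** *Let $\pi$ be a program with $n$ atoms, let $\ell\ge2$, and let $0<\varepsilon\le1/\ell^2$.*

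*(a) If $\pi$ has an $(s,\varepsilon)$-chain of length $\ell$, then $\mathrm{ht}_s(\pi)\ge\ell$.*

*(b) If it has no such chain, then $\mathrm{ht}_{s'}(\pi)\le\ell-1$ for some $s'=O(q(s+n)+q^2)$, where $q=\lceil4n\ell/\varepsilon^2\rceil$.*

*Proof.* (a) Fix a test $T$ of size at most $s$, and let $u_j=\Pr[T\text{ accepts }E_j]$. The probability that $T$ isolates $E_1$ is at most $u_1$. For $j\ge2$, monotonicity gives
$$\Pr[T\text{ isolates }E_j]\ \le\ u_j-\Pr[T\text{ accepts }E_j-a_j]\ \le\ u_j-u_{j-1}+\varepsilon.$$
Summing over $j$, we get
$$\sum_{j=1}^{\ell}\Pr[T\text{ isolates }E_j]\ \le\ 1+(\ell-1)\varepsilon.$$
If $\ell-1$ such tests isolated all the stable extensions, then summing over these tests would give $\ell\le(\ell-1)+(\ell-1)^2\varepsilon<\ell$.

(b) If $\mathsf{Stb}(\pi)\subseteq\{\emptyset\}$, the test that accepts everything suffices. Otherwise, every stable extension is nonempty. Let
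$$\mathcal P=\{(E,a)\mid a\in E\in\mathsf{Stb}(\pi)\},$$
so that $|\mathcal P|\le n2^n\le4^n$. We write $T(X)=1$ if $T$ accepts $X$, and $T(X)=0$ otherwise.

Consider the following zero-sum game. The first player chooses a tuple $((E_1,a_1),\dots,(E_\ell,a_\ell))\in\mathcal P^\ell$. The second player chooses an index $1\le j<\ell$ and a test $T$ of size at most $s$, and receives
$$T(E_j)-T(E_{j+1}-a_{j+1}).$$
The game is finite once we identify tests that accept the same sets. No mixed strategy of the first player is an $(s,\varepsilon)$-chain, so each has a reply with expected payoff greater than $\varepsilon$. By the minimax theorem, the second player has a mixed strategy with expected payoff at least $\varepsilon$ against every tuple.

Draw $q$ independent moves from this strategy. The payoffs lie in $[-1,1]$. By Hoeffding's inequality, the total payoff against a fixed tuple is non-positive with probability at most $e^{-q\varepsilon^2/2}\le e^{-2n\ell}<4^{-n\ell}$. Hence we can fix $q$ moves whose total payoff is positive against every tuple.

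Let $g_j(X)$ be the number of these moves that have index $j$ and whose test accepts $X$. In particular, $g_0=g_\ell=0$. Regrouping the total payoff, we obtain
$$\sum_{j=1}^{\ell}\big(g_j(E_j)-g_{j-1}(E_j-a_j)\big)>0\qquad\text{for every tuple in }\mathcal P^\ell.$$
Each summand depends on a different coordinate of the tuple, so the summands can be minimized separately. Put
$$\eta_j=\min_{(E,a)\in\mathcal P}\big(g_j(E)-g_{j-1}(E-a)\big),\qquad\theta_j=\eta_1+\dots+\eta_j,\qquad\theta_0=0.$$
Then $\theta_\ell>0$.

For $0\le j\le\ell$, let $U_j$ be the test that accepts $X$ iff $g_j(X)\ge\theta_j$. By Lemma 1, its size is $O(q(s+n)+q^2)$. The test $U_0$ accepts everything, and $U_\ell$ accepts nothing. By the definition of $\eta_j$, for all $(E,a)\in\mathcal P$ and $1\le j\le\ell$,
$$\text{if }U_{j-1}\text{ accepts }E-a,\text{ then }U_j\text{ accepts }E.\tag{2}$$

Let $E\in\mathsf{Stb}(\pi)$. By (2), $U_1$ accepts $E$. Let $j$ be the largest index for which $U_j$ accepts $E$, so that $1\le j\le\ell-1$. If $U_j$ accepted some $E-a$ with $a\in E$, then $U_{j+1}$ would accept $E$ by (2). Thus $U_j$ isolates $E$. ∎

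Covers by tests can be combined by counting, and chains can be concatenated. Proposition 2 therefore determines the height of a disjoint union.

**Proposition 3.** *Let $\pi_1,\dots,\pi_r$ be programs over disjoint sets of atoms, each of which has a stable model. Let $\pi$ be their union, with $n$ atoms. Given integers $\ell_i\ge1$, put $\ell=1+\sum_i(\ell_i-1)$ and $s'=Cn^2\ell^{10}(s+n)$, where $C$ is a sufficiently large absolute constant.*

*(a) If $\mathrm{ht}_s(\pi_i)\le\ell_i$ for all $i$, then $\mathrm{ht}_{s'}(\pi)\le\ell$.*

*(b) If $\mathrm{ht}_{s'}(\pi_i)\ge\ell_i$ for all $i$, then $\mathrm{ht}_s(\pi)\ge\ell$.*

*Proof.* The stable extensions of $\pi$ are the unions of one stable extension of each $\pi_i$.

(a) Take at most $\ell_i$ tests for each $\pi_i$, applied to the assumptions of $\pi_i$ only. Let $h(X)$ count how many of all these tests accept $X$. For $E\in\mathsf{Stb}(\pi)$, the value $h(E)$ lies between $r$ and $\sum_i\ell_i$, which leaves $\ell$ possibilities. Moreover, $h(E-a)<h(E)$ for every $a\in E$. So the $\ell$ tests for the conditions $h(X)\ge j$ isolate all the stable extensions. Their size is at most $s'$, by Lemma 1.

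(b) The case $\ell=1$ is trivial. Otherwise, let $\varepsilon=1/\ell^2$. Each $\pi_i$ has an $(s+n,\varepsilon)$-chain of length $\ell_i$. For $\ell_i\ge2$ this follows from Proposition 2(b), and for $\ell_i=1$ any stable extension will do. Take these chains to be independent.

Start with the union of their first terms. Advance the first chain one step at a time until its end, then the second chain, and so on. This gives $\ell$ random members of $\mathsf{Stb}(\pi)$. For each step, use the assumption that the advancing chain designates.

In any one step, only one component $\pi_i$ changes, and the other components are independent of it. Condition on their values. A test of size at most $s$ for $\pi$ then becomes a test of size at most $s+n$ for $\pi_i$, by adding the assumptions of the other components as facts. The inequality of Definition 4 thus holds conditionally, and so it holds on average. We have obtained an $(s,\varepsilon)$-chain of length $\ell$, and Proposition 2(a) applies. ∎

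## 5 The Number of Extra Assumptions

### 5.1 A Program of Height Two

Throughout this section, $m$ is sufficiently large and $k=\lfloor m^{1/4}\rfloor$. A *graph* is a set of pairs $e=uv$ of distinct elements of $[m]=\{1,\dots,m\}$. A *$k$-clique* is the set of all pairs inside some $k$-element set. For a coloring $\chi:[m]\to[k-1]$, the graph $G_\chi$ consists of the pairs whose ends have different colors.

We use the following form of the theorem of Razborov [20] and Alon and Boppana [2]. It is proved in the appendix.

**Lemma 4.** *A test on graphs that accepts every $k$-clique and rejects every $G_\chi$ has size at least $4^{m^{1/8}}$.*

**Definition 5.** The program $\pi_m$ has the following rules, for all $u\ne v$ in $[m]$, all pairs $e$, all $i\in[k-1]$ and all $j\in[k]$:

- (P1) $\rightarrow c_{v,1}\vee\dots\vee c_{v,k-1}$.
- (P2) $c_{u,i},\ c_{v,i},\ {\sim}x_{uv}\rightarrow w$.
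- (P3) $c_{u,i},\ c_{v,i},\ {\sim}w\rightarrow x_{uv}$.
- (P4) ${\sim}x_e\rightarrow x'_e$.
- (P5) $w\rightarrow c_{v,i}$ and $w\rightarrow x'_e$.
- (P6) $w\rightarrow y_{j,1}\vee\dots\vee y_{j,m}$.
- (P7) $w,\ {\sim}y_{1,u},\dots,{\sim}y_{k,u}\rightarrow x_{uv}$.

The program has between $m^2$ and $2m^2$ atoms, and its size is $O(km^2)$. The assumption ${\sim}x_e$ says that $e$ is an edge. If the assumed graph is not $(k-1)$-colorable, then $w$ follows from (P1) and (P2) by Reasoning by Cases. The rules $w\rightarrow c_{v,i}$ are the saturation device of Eiter and Gottlob [8].

**Lemma 5.** *The stable models of $\pi_m$ are exactly the following sets.*

- *For each coloring $\chi$, the set $M_\chi$ consisting of the atoms $c_{v,\chi(v)}$, the atoms $x_e$ with $e\notin G_\chi$, and the atoms $x'_e$ with $e\in G_\chi$.*
- *For each injection $\sigma:[k]\to[m]$, with image $K$, the set $M_\sigma$ consisting of $w$, all the atoms $c_{v,i}$ and $x'_e$, the atoms $y_{j,\sigma(j)}$, and the atoms $x_e$ with $e\not\subseteq K$.*

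*Proof.* Each of these sets satisfies all the rules. A model of $\pi_m^{M_\chi}$ inside $M_\chi$ contains the atoms $c_{v,\chi(v)}$ by (P1), and the rest of $M_\chi$ by (P3) and (P4). A model of $\pi_m^{M_\sigma}$ inside $M_\sigma$ gives a common color to two elements of $K$, by (P1). It therefore contains $w$ by (P2), and the rest of $M_\sigma$ by (P5)–(P7). So all these sets are stable.

Conversely, let $M$ be a stable model. Suppose first that $w\notin M$. Choose $\chi$ with $c_{v,\chi(v)}\in M$ for all $v$, and let
$$N=\{c_{v,\chi(v)}\mid v\in[m]\}\cup\{x_e\mid e\notin G_\chi\}\cup\{x'_e\mid x_e\notin M\}.$$
By (P3) and (P4), $N\subseteq M$. In particular, $x_{uv}\notin M$ implies $\chi(u)\ne\chi(v)$, so $N$ satisfies the reduct of (P2). It clearly satisfies the rest of $\pi_m^M$. By minimality $M=N$, and hence $M=M_\chi$.

Suppose now that $w\in M$. Then $M$ contains all the atoms $c_{v,i}$ and $x'_e$, and (P3) is absent from the reduct. No atom $y_{j,v}$ or $x_e$ occurs in a body of the reduct. By minimality, $M$ contains exactly one atom $y_{j,\sigma(j)}$ for each $j$, and it contains $x_e$ iff $e$ is not a subset of the image $K$ of $\sigma$.

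If $|K|<k$, choose a coloring $\chi$ that is injective on $K$. The atoms $c_{v,\chi(v)}$, together with all the $x'_e$, then form a model of $\pi_m^M$ that is properly contained in $M$. This is impossible. Hence $\sigma$ is injective and $M=M_\sigma$. ∎

**Lemma 6.** *We have $\mathrm{ht}_s(\pi_m)\le2$ for some $s=O(m^4)$, and $\mathrm{ht}_s(\pi_m)\ge2$ for all $s\le2^{m^{1/8}}$.*

*Proof.* All the sets $M_\chi$ have the same cardinality, and so do all the sets $M_\sigma$. The first claim thus follows from Lemma 2.

For the second claim, suppose that a single test $T$ of size $s$ isolates all the stable extensions. For a graph $G$, let
$$\Delta(G)=\{{\sim}x_e\mid e\in G\}\cup\{{\sim}y_{j,v}\mid j\in[k],\ v\in[m]\}.$$
If $G$ is the clique on the image of $\sigma$, then $\overline{M_\sigma}\subseteq\Delta(G)$, so $T$ accepts $\Delta(G)$. On the other hand, ${\sim}w\in\overline{M_\chi}$ and $\Delta(G_\chi)\subseteq\overline{M_\chi}-{\sim}w$, so $T$ rejects $\Delta(G_\chi)$.

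Add the $km$ facts $\rightarrow{\sim}y_{j,v}$ to $T$, and identify ${\sim}x_e$ with $e$. Lemma 4 gives $s+km\ge4^{m^{1/8}}$, and so $s>2^{m^{1/8}}$. ∎

### 5.2 The Threshold

Let $\Pi_{m,r}$ be the union of $r$ copies of $\pi_m$ over disjoint sets of atoms. By Lemma 5, its stable models can be recognized in polynomial time.

**Proposition 4.** *Let $m$ be sufficiently large, and let $r\ge1$.*

*(a) $\Pi_{m,r}$ is represented with $\lceil\log(r+1)\rceil$ extra assumptions by a flat Horn framework of size $(mr)^{O(1)}$.*

*(b) Every Horn framework that represents $\Pi_{m,r}$ with fewer extra assumptions has size $\Omega\big(2^{m^{1/8}}/(m^4r^{12})\big)$.*

*Proof.* (a) By Lemma 6 and Proposition 3(a), the height of $\Pi_{m,r}$ is at most $r+1$ at some size $(mr)^{O(1)}$. Apply Proposition 1(b).

(b) Let the framework have size $s$ and $t<\lceil\log(r+1)\rceil$ extra assumptions, so that $2^t\le r$. By Proposition 1(a), $\mathrm{ht}_{O(s)}(\Pi_{m,r})\le r$. Apply Proposition 3(b) with all $\ell_i=2$, so that $\ell=r+1$. Since $n\le2m^2r$ and $n\le s$, we get $\mathrm{ht}_{s'}(\pi_m)\le1$ for some $s'=O(m^4r^{12}s)$. By Lemma 6, $s'>2^{m^{1/8}}$. ∎

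Taking $r=2^{t-1}$ shows that the hierarchy of extra assumptions is strict at every level.

**Corollary 2.** *For every fixed $t\ge1$, there are programs with $n$ atoms and size $O(n^2)$, for infinitely many $n$, that have polynomial-size Horn representations with $t$ extra assumptions but need size $2^{\Omega(n^{1/16})}$ with $t-1$ extra assumptions.*

Letting $r$ grow with $m$ locates the worst case.

**Proposition 5.**

*(a) For every fixed $0<\delta<1$ and infinitely many $n$, some program with $n$ atoms and size $O(n^2)$ needs size $2^{n^{\Omega(\delta)}}$ in every Horn representation with at most $(1-\delta)\log n$ extra assumptions.*

*(b) For infinitely many $n$, some program with $n$ atoms and size $O(n^2)$ needs size $2^{\Omega((\log n)^{9/8})}$ in every Horn representation with at most $\log n-19\log\log n$ extra assumptions.*

*(c) Let $\lceil\log n\rceil\le t(n)=O(\log n)$. All programs have polynomial-size Horn representations with $t(n)$ extra assumptions, where $n$ is the number of atoms, iff $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

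*The stable models of the programs in (a) and (b) can be recognized in polynomial time.*

*Proof.* The program $\Pi_{m,r}$ has $n$ atoms, where $m^2r\le n\le2m^2r$, and its size is $O(kn)=O(n^2)$.

(a) Take $r=\lceil(2m^2)^{1/\delta}\rceil$. Then $n^\delta\ge2m^2$, and so $n^{1-\delta}\le r$. Thus $t\le(1-\delta)\log n$ implies $2^t\le r$, and Proposition 4(b) applies. The claim follows since $n=m^{O(1/\delta)}$.

(b) Take $r=2^{\lfloor m^{1/9}\rfloor}$. Then $m^{1/9}\le\log n=O(m^{1/9})$, and
$$\log n-\log r\ \le\ 1+2\log m\ \le\ 19\log\log n.$$
Again $2^t\le r$. Proposition 4(b) gives size at least $2^{m^{1/8}-O(m^{1/9})}=2^{\Omega((\log n)^{9/8})}$.

(c) Checking whether a given set is a stable model of a given program is in $\mathsf{coNP}$. So if $\mathsf{NP}\subseteq\mathsf{P/poly}$, every program is recognized by a polynomial-size circuit. Lemma 2 and Proposition 1(b) then give the required representation.

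For the converse, consider the program over the vertex set $[m]$ with the following rules, where $i\le3$:
$$\rightarrow c_{v,1}\vee c_{v,2}\vee c_{v,3},\qquad\rightarrow x_e\vee x'_e,\qquad c_{u,i},c_{v,i},x'_{uv}\rightarrow w,\qquad w\rightarrow c_{v,i}.$$
For a graph $G$, let $M_G$ consist of $w$, all the $c_{v,i}$, the $x'_e$ with $e\in G$, and the $x_e$ with $e\notin G$. This set is a model. A model properly contained in it must keep its atoms $x_e$ and $x'_e$ and must omit $w$. Such a model exists iff $G$ is 3-colorable. Thus $M_G$ is stable iff $G$ is not 3-colorable.

By Proposition 1(a), polynomial-size representations with $O(\log n)$ extra assumptions give polynomial-size circuits that recognize these programs. Hence 3-colorability is in $\mathsf{P/poly}$. ∎

## 6 Related Work and Conclusion

The correspondence of [11] has been extended by Wakaki [24] to extended disjunctive programs and to other non-monotonic formalisms. That line of work establishes which semantics can be represented. Berthold, Rapberger and Ulbricht [4] characterize the sets of extensions that flat Horn frameworks can realize. Our question is about the size of a realization. Conditional size lower bounds are known for the elimination of disjunction [7] and for the instantiation of non-flat frameworks [16].

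Auxiliary vocabulary has been studied in other forms. Strass [23] compares argumentation formalisms and logic programs both without new atoms and with linearly many. Shen and Zhao [21] prove an unconditional exponential lower bound for representing parity by canonical programs without new atoms. Zhang and Zhang [25] separate disjunctive from normal first-order programs when the arities of the auxiliary symbols are bounded. The use of monotone circuits for lower bounds on rule languages goes back at least to Afrati, Cosmadakis and Yannakakis [1]; see also [15].

The closest methods come from negation-limited circuits. Markov [18] showed that $\lceil\log(n+1)\rceil$ negation gates suffice for all Boolean functions of $n$ variables, and Fischer [10] achieved this with polynomial overhead. Jukna [13] used disjoint copies of a hard monotone function to obtain a multi-output function for which $\log n-O(\log\log n)$ negations do not give polynomial size. Proposition 5(b) is a counterpart of his theorem, in which guessed assumptions take the place of negation gates. Recently, Sheshadri [22] has used a hybrid argument over disjoint copies against circuits with few negations, and Kardeş [14] has saved negations by decomposing monotone functions into levels.

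The substitution of $[h_a\ge j]$ for "$a\notin\Delta$" in Section 3.2 generalizes Berkowitz's pseudo-complements [3], which are the case $h(X)=|X|$. Proposition 2(a) is an approximate form of Lubell's inequality [17]. The use of minimax and sampling in Proposition 2(b) follows Nisan's proof of Impagliazzo's hard-core lemma [12]. To our knowledge, the characterization by height, the exact duality between tests and chains, and the resulting additivity theorem are new.

Three questions remain open here. The first is the gap of $19\log\log n$ between Parts (b) and (c) of Proposition 5. The second is algorithmic: Propositions 1 and 2 assert that small rule sets exist, and it would be useful to have syntactic classes of disjunctive programs for which isolating tests can be found efficiently. The third is whether a similar parameter governs the complete and preferred extensions of $\mathsf{ABF}(\pi)$.

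## Appendix A: A Note on Cliques, Colorings and Horn Rules

We prove Lemma 4. The argument is the approximation method of [2, 20], written for Horn rules that may be cyclic. A *sunflower* with *core* $X$ is a family of distinct sets, any two of which intersect in $X$. We use the lemma of Erdős and Rado [9]: a family of more than $j!\,(p-1)^j$ sets of cardinality $j$ contains a sunflower with $p$ members.

*Proof of Lemma 4.* Suppose that the test has size $S<4^{m^{1/8}}$. By splitting long bodies, we may assume that it has at most $S$ rules, each with at most two premises. Let
$$d=\lfloor\sqrt k\rfloor,\qquad p=\lceil\log(4m^{3d})\rceil.$$
Call a set of vertices *small* if it has at most $d$ elements. Consider the pairs $(y,X)$, where $X$ is small and $y$ is the goal or a sentence occurring in a rule. For large $m$, there are at most $(3S+1)(m+1)^d\le m^{3d}$ such pairs.

Mark these pairs one at a time, in a fixed order, for as long as some unmarked $(y,X)$ satisfies one of the following conditions:

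1. $y$ is an input pair $uv$ and $X=\{u,v\}$.
2. $(y,X')$ is marked for some $X'\subset X$.
3. There is a rule with head $y$ such that $(y',X)$ is marked for each of its premises $y'$.
4. $X$ is the core of a sunflower $X_1,\dots,X_p$ such that every $(y,X_i)$ is marked.

*No set is marked for the goal.* Choose a coloring $\chi$ uniformly at random, and call a set *rainbow* if $\chi$ is injective on it. A small set is rainbow with probability at least $1-\frac{d(d-1)}{2(k-1)}\ge\frac12$. This remains true given any injective coloring of one of its subsets.

Say that a step of type 4 *fails* if its core is rainbow but none of its sets $X_i$ is. Given an injective coloring of the core, the sets $X_i$ are rainbow independently. So a step fails with probability at most $2^{-p}$, and some step fails with probability at most $\frac14$.

If no step fails, induction on the marking shows that $y$ is derivable from $G_\chi$ whenever $(y,X)$ is marked and $X$ is rainbow. If some set were marked for the goal, the test would therefore accept $G_\chi$ with probability at least $\frac14$, contrary to the hypothesis.

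*Counting the cliques.* By condition 4, the minimal sets marked for a sentence contain no sunflower with $p$ members. Their number is thus at most $\sum_{j\le d}j!\,(p-1)^j\le(dp)^d$.

Call a $k$-element set $K$ *exceptional* if, for some rule $y_1,y_2\rightarrow y$, it contains minimal sets $X_1$ and $X_2$, marked for $y_1$ and $y_2$ respectively, with $|X_1\cup X_2|>d$. The fraction of exceptional sets is at most
$$S\,(dp)^{2d}\,(k/m)^{d+1}.$$

If $K$ is not exceptional, induction on derivations, using conditions 1–3, shows that each of our sentences that is derivable from the clique on $K$ has a marked subset of $K$. The goal is derivable from every clique and has no marked set. Hence every $K$ is exceptional.

Since $(dp)^2=O(k^2\log^2m)$ and $d\ge m^{1/8}/2$, we conclude for large $m$ that
$$S\ \ge\ \left(\frac{m}{k\,(dp)^2}\right)^{d}\ \ge\ 16^{d}\ \ge\ 4^{m^{1/8}},$$
a contradiction. ∎
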